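# Open-Loop Stabilisation of Switched Systems with Lipschitz Nonlinearities and Dwell-Time: the Price of Discarding the Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Katz et al. (2025) give Lyapunov-Metzler and LMI conditions under which an observer-based sampled-data switching law with dwell time stabilises a switched system for all unknown nonlinearities with Lipschitz constant $\kappa$. We ask how much of this certified constant is owed to the measurements. In dimension $n\ge2$, we show that the same conditions yield a periodic switching signal, with the same dwell time and no measurements, that tolerates the Lipschitz constant $\kappa/(\sqrt n+\sqrt{n-1})$. Conversely, for $n\ge4$ and any factor below $2\sqrt{n-3}$, we construct a system satisfying the conditions on which every open-loop signal loses at least that factor. The worst-case loss, over systems with any number of modes, is therefore $2\sqrt n+O(n^{-1/2})$. If the uncertainties are linear and time-invariant, one periodic signal tolerates the full constant $\kappa$.

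## 1. Introduction

A switching signal can be fixed in advance or computed from measurements. The second option is strictly more powerful, since some linear switched systems can be stabilised by state-dependent switching only (Stanford and Urbano, 1994; Sun and Ge, 2005). Lyapunov-Metzler inequalities are a standard tool for state-dependent design (Geromel and Colaneri, 2006), also under dwell-time constraints (Russo et al., 2024). Katz et al. (2025) combine them with a sampled-data observer, and their conditions certify a Lipschitz constant $\kappa$ for the unknown part of the dynamics. However, for exactly known discrete-time linear modes, Lyapunov-Metzler inequalities already imply that a stabilising periodic signal exists (Fiacchini et al., 2016). This suggests that the real contribution of the observer is robustness.

We quantify this contribution by comparing the certified constant with the largest one that an open-loop signal can tolerate (Section 2). In Section 3, we drive the switching law of Katz et al. with a matrix computed offline, in place of the observer state. The resulting signal loses at most the factor $\sqrt n+\sqrt{n-1}$, whatever the number of modes, the dwell time and the conditioning of the Lyapunov matrices. For $n=2,3,4$, it retains at least 41%, 31% and 26% of $\kappa$. Section 3.3 removes the loss for linear time-invariant uncertainties. Section 4 gives an explicit range of certified constants. We use it in Section 5 to show that the worst-case loss $\rho_n^*$ satisfies

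$$2\sqrt{n-3}\ \le\ \rho_n^*\ \le\ \sqrt n+\sqrt{n-1},\qquad n\ge4 .$$

The lower bound covers all open-loop signals with the given dwell time, periodic or not, and uses only time-invariant Lipschitz nonlinearities. Related work is discussed in Section 6.

**Notation.** We write $[\ell]=\{1,\dots,\ell\}$ and $P[x]=x^\top Px$, and we identify symmetric matrices with quadratic forms. The Euclidean norm and the induced matrix norm are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the standard basis vectors are $\mathbf e_j$. The set $\mathcal M_\ell$ consists of the irreducible $\ell\times\ell$ Metzler matrices with zero row sums.

## 2. Problem Formulation

Consider the system

$$\dot x=A_{\sigma(t)}x+\theta b_{\sigma(t)}+f_{\sigma(t)}(x),\qquad x\in\mathbb R^n,\quad\theta\in\{0,1\},\tag{1}$$

with measurement matrices $D_i$, $i\in[\ell]$, and performance output $Cx$. Let $\mathcal F(\kappa)$ be the set of families $f=\{f_i\}_{i\in[\ell]}$ of globally $\kappa$-Lipschitz maps with $f_i(0)=0$. Let $\Sigma_T$ be the set of right-continuous, piecewise-constant signals $\sigma\colon[0,\infty)\to[\ell]$ whose switching instants $0=t_0<t_1<\dots$ satisfy $t_{k+1}-t_k\ge T>0$.

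Given $\zeta>0$ and $X_i\succ0$, define $P_i(t)\succ0$ on $[0,T]$ by

$$-\dot P_i=A_i^\top P_i+P_iA_i+2\zeta P_i+C^\top C,\qquad P_i(T)=X_i .\tag{2}$$

The dwell-time Lyapunov-Metzler inequalities are

$$A_i^\top X_i+X_iA_i+2\zeta X_i+C^\top C+\sum_{j\ne i}\Pi_{ij}\big(P_j(0)-X_i\big)\prec0,\qquad i\in[\ell].\tag{3}$$

Given observer gains $L_i$, put $U_i=A_i-L_iD_i$. Let $\Psi_i(t)$ be the following quadratic form in $(\varphi,e,\delta,w)\in\mathbb R^{4n}$, where $e'=U_ie+L_iD_i\delta+w$:

$$\begin{aligned}&-2(\zeta-\alpha)P_i(t)[\varphi]+2\varphi^\top P_i(t)L_iD_i(e-\delta)+2e^\top Qe'+2\alpha Q[e]\\&\qquad+h^2\mathrm e^{2\alpha h}W[e']-\tfrac{\pi^2}{4}W[\delta]+\gamma\big(\kappa^2\|\varphi+e\|^2-\|w\|^2\big).\end{aligned}\tag{4}$$

**Definition 1.** A constant $\kappa>0$ is *certified* if there exist $\zeta,\alpha,h,\gamma>0$, matrices $X_i,Q,W\succ0$, gains $L_i$ and $\Pi\in\mathcal M_\ell$ such that (3) holds and $\Psi_i(t)\prec0$ for all $i\in[\ell]$ and $t\in[0,T]$.

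These are conditions (12), (15) and (16) of Katz et al. (2025). Their Theorem 1 concludes that an observer-based law, with inter-sampling times at most $h$, gives exponential stability ($\theta=0$) or ultimate boundedness ($\theta=1$) for every $f\in\mathcal F(\kappa)$.

**Remark 1.** That theorem also assumes that the pairs $(A_i,D_i)$ are observable and that the $U_i$ share a quadratic Lyapunov function. Section 3 does not need these as separate assumptions, and the systems of Section 5 satisfy them.

**Definition 2.** The *open-loop margin* $\kappa_{\rm ol}$ is the supremum of the $\kappa'$ for which some $\sigma\in\Sigma_T$ makes all solutions of (1) with $\theta=0$ tend to zero, for all $f\in\mathcal F(\kappa')$. The *worst-case loss* $\rho_n^*$ is the supremum of $\kappa/\kappa_{\rm ol}$ over all systems of dimension $n$, with any $\ell$ and $T$, and all their certified constants $\kappa$.

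**Objective 1.** Given a certified $\kappa$, design a periodic signal in $\Sigma_T$ that tolerates an explicit fraction of $\kappa$.

**Objective 2.** Determine the growth of $\rho_n^*$, including its leading constant.

## 3. Measurement-free switching law design

Throughout this section, $\kappa$ is certified and the data of Definition 1 are fixed.

### 3.1 Proposed switching strategy

Let $S(t)\succeq0$ be a locally absolutely continuous matrix determined by the past of $\sigma$. It will be specified below. Start in any mode. If mode $i$ is entered at $t_k$, keep it until

$$t_{k+1}=\inf\Big\{t\ge t_k+T:\ \min_{j\ne i}\operatorname{tr}\big((P_j(0)-X_i)S(t)\big)\le0\Big\},\tag{5}$$

with $\inf\emptyset=\infty$, and then switch to a minimising $j$. Up to ties, this is the law of Katz et al. with $S$ in place of the outer product of the observer state. The resulting signal lies in $\Sigma_T$. Put

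$$P(t)=P_{\sigma(t)}\big(\min\{t-t_k,T\}\big),\qquad t\in[t_k,t_{k+1}).$$

The values of $P$ lie in a compact set of positive definite matrices.

**Lemma 1.** *Write $\dot S=A_\sigma S+SA_\sigma^\top+Z$. Under (5), $\operatorname{tr}(PS)$ has no upward jumps and, almost everywhere,*

$$\tfrac{\mathrm d}{\mathrm dt}\operatorname{tr}(PS)\le-2\zeta\operatorname{tr}(PS)+\operatorname{tr}(PZ).$$

**Proof.** On $(t_k,t_k+T)$ the inequality follows from (2). On $(t_k+T,t_{k+1})$ we have $P=X_i$ and all the traces in (5) are positive, so it follows by taking the trace of (3) against $S\succeq0$. The jump at $t_{k+1}$ is the minimum in (5), which is non-positive by continuity. ∎

For the analysis only, we split any solution of $\dot x=A_\sigma x+w$ as $x=\varphi+e$, where

$$\dot e=U_\sigma e+w,\quad e(0)=x(0),\qquad \dot\varphi=A_\sigma\varphi+v,\quad\varphi(0)=0,\qquad v=L_\sigma D_\sigma e.\tag{6}$$

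Define $q(\psi)=2\psi^\top Pv-2\zeta P[\psi]$. Setting $\delta=0$ in (4) and dropping the non-negative term in $W[e']$ gives, for every $\psi\in\mathbb R^n$,

$$q(\psi)+\tfrac{\mathrm d}{\mathrm dt}Q[e]\le\gamma\|w\|^2-\gamma\kappa^2\|\psi+e\|^2-2\alpha\big(P[\psi]+Q[e]\big).\tag{7}$$

### 3.2 Lipschitz nonlinearities

**Theorem 1.** *Let $n\ge2$, let $\kappa$ be certified, and put $\rho=\sqrt n+\sqrt{n-1}$. There exist a periodic $\sigma\in\Sigma_T$ and $M,c>0$ such that, for all $f\in\mathcal F(\kappa/\rho)$ and all $\{b_i\}$, any two solutions of (1) satisfy*

$$\|x(t)-\tilde x(t)\|\le M\mathrm e^{-ct}\|x(0)-\tilde x(0)\|,\qquad t\ge0.$$

*In particular:*

*I. For $\theta=0$, the origin is globally exponentially stable.*

*II. For $\theta=1$, all solutions converge exponentially to a single periodic solution.*

**Proof.** Let $\lambda=\zeta\sqrt{n/(n-1)}$, so that

$$\frac{\lambda^2}{n}=\lambda^2-\zeta^2,\qquad\rho^{-2}=\frac{\lambda-\zeta}{\lambda+\zeta},\qquad1-\rho^{-2}=\frac{2\zeta}{\lambda+\zeta}.\tag{8}$$

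Run (5) with the solution of

$$\dot S=A_\sigma S+SA_\sigma^\top+2\zeta S+\lambda(P^{-1}-S),\qquad S(0)=P(0)^{-1}.\tag{9}$$

This defines a signal that depends on neither $x$ nor $f$.

Let $\Theta$ be the transition matrix of the bounded matrix function $A_\sigma+(\zeta-\lambda/2)I$. Then

$$S(t)=\Theta(t,0)S(0)\Theta(t,0)^\top+\lambda\int_0^t\Theta(t,s)P(s)^{-1}\Theta(t,s)^\top\mathrm ds .$$

Keeping the first term for $t\le1$, and the integral over $[t-1,t]$ otherwise, shows that $S$ is uniformly positive definite. By Lemma 1, $\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(PS)\le\lambda(n-\operatorname{tr}(PS))$, with no upward jumps. Hence $\operatorname{tr}(PS)\le n$ at all times, and therefore

$$S^{-1}\succeq P/n.\tag{10}$$

Consider (6) and put $p=S^{-1}\varphi$. By (9),

$$\tfrac{\mathrm d}{\mathrm dt}S^{-1}[\varphi]=2p^\top v+(\lambda-2\zeta)p^\top\varphi-\lambda P^{-1}[p].$$

Add $\lambda(p^\top\varphi-P[\varphi]/n)$, which is non-negative by (10), and maximise over $p$. This gives

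$$\tfrac{\mathrm d}{\mathrm dt}S^{-1}[\varphi]\le\frac1\lambda P\big[v+(\lambda-\zeta)\varphi\big]-\frac\lambda nP[\varphi].$$

Expanding and using (8), we obtain

$$\frac{\lambda}{\lambda+\zeta}\,\frac{\mathrm d}{\mathrm dt}S^{-1}[\varphi]\le\rho^{-2}q(\varphi)+\frac{P[v]}{\lambda+\zeta}=\rho^{-2}q(\varphi)+(1-\rho^{-2})\,q\Big(\frac v{2\zeta}\Big).\tag{11}$$

Let $V=\frac{\lambda}{\lambda+\zeta}S^{-1}[\varphi]+Q[e]$. This function is continuous in time and uniformly equivalent to $\|\varphi\|^2+\|e\|^2$. Apply (7) at $\psi=\varphi$ and at $\psi=v/(2\zeta)$, with the two weights in (11), and discard non-positive terms:

$$\dot V\le\gamma\big(\|w\|^2-(\kappa/\rho)^2\|x\|^2\big)-2\alpha\big(\rho^{-2}P[\varphi]+Q[e]\big).$$

Consequently, there are $M_0,c_0>0$ such that $\|x(t)\|\le M_0\mathrm e^{-c_0t}\|x(0)\|$ whenever $\|w\|\le(\kappa/\rho)\|x\|$ on $[0,t]$.

Choose $t_*$ with $M_0\mathrm e^{-c_0t_*}\le1/2$. Take it to be a switching instant or, if there are finitely many, at least $T$ after the last one. The periodic extension of $\sigma|_{[0,t_*)}$ then lies in $\Sigma_T$.

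The difference $x-\tilde x$ of two solutions of (1) is driven by $w=f_\sigma(x)-f_\sigma(\tilde x)$, which satisfies the required bound. Its norm is thus at least halved over each period, and grows by at most $M_0$ within a period. This proves the estimate. Claim I follows with $\tilde x=0$. Claim II follows because the period map is a contraction of $\mathbb R^n$. ∎

### 3.3 Modified switching law for linear uncertainties

**Theorem 2.** *Let $\kappa$ be certified. There is one periodic $\sigma\in\Sigma_T$ for which the conclusions of Theorem 1 hold for all $f_i(x)=\Delta_ix$ with constant matrices $\|\Delta_i\|\le\kappa$.*

**Proof.** The inequalities $\Psi_i(t)\prec0$ are strict on a compact interval, so (7) also holds for some $\kappa'>\kappa$. Let $\mathcal B$ be the set of *complex* tuples $\Delta=(\Delta_i)_{i\in[\ell]}$ with all $\|\Delta_i\|\le\kappa'$, equipped with Lebesgue measure.

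For $\Delta\in\mathcal B$ and $j\in[n]$, consider (6) with $w=\Delta_\sigma x$ and $x(0)=\mathbf e_j$. Run (5) with the matrix $S$ below, and define

$$S=\sum_{j=1}^n\int_{\mathcal B}\operatorname{Re}(\varphi\varphi^*)\,\mathrm d\Delta,\qquad V=\operatorname{tr}(PS)+\sum_{j=1}^n\int_{\mathcal B}e^*Qe\,\mathrm d\Delta .$$

Lemma 1 applies with $Z=\sum_j\int_{\mathcal B}\operatorname{Re}(v\varphi^*+\varphi v^*)\,\mathrm d\Delta$. Apply (7) with $\psi=\varphi$ to the real and imaginary parts, add the two inequalities, and use $\|w\|\le\kappa'\|x\|$. We get $\dot V\le-2\alpha V$, with no upward jumps. Hence the transition matrix $\Phi_\Delta(t)$ of $A_\sigma+\Delta_\sigma$ satisfies

$$\int_{\mathcal B}\|\Phi_\Delta(t)\|_F^2\,\mathrm d\Delta\le M_1\mathrm e^{-2\alpha t}$$

for some $M_1>0$.

The signal is now fixed, so $\Phi_\Delta(t)$ is an entire function of $\Delta$. If all $\|\Delta_i^0\|\le\kappa$, the Euclidean ball of radius $\kappa'-\kappa$ about $\Delta^0$ lies in $\mathcal B$. The mean value property on this ball and the Cauchy-Schwarz inequality give $\|\Phi_{\Delta^0}(t)\|_F^2\le M_2\mathrm e^{-2\alpha t}$, with $M_2$ independent of $\Delta^0$ and $t$. Truncate and repeat the signal as in Theorem 1. ∎

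## 4. LMI feasibility guarantees

The lower bound on $\rho_n^*$ requires an explicit range of certified constants.

**Proposition 1.** *Let $D_i=I$. Assume that (3) holds and that $\underline pI\preceq P_i(t)\preceq\bar pI$ for all $i$ and $t\in[0,T]$, with $\underline p>0$. Then every positive $\kappa<2\zeta\sqrt{\underline p\,\bar p}/(\underline p+\bar p)$ is certified.*

**Proof.** Take $\gamma=(\underline p+\bar p)/(2\zeta)$, $L_i=A_i+\mu I$ and $Q=\gamma\mu I$, so that $U_i=-\mu I$. In (4), first set $\alpha=h=0$ and $\delta=0$, substitute $e=\tilde e/\mu$, and write $P=P_i(t)$. As $\mu\to\infty$, the form converges, uniformly in $i$ and $t$, to

$$-\gamma^{-1}\big(2\zeta\gamma P-P^2-\gamma^2\kappa^2I\big)[\varphi]-\gamma\|\tilde e-\gamma^{-1}P\varphi\|^2-\gamma\|\tilde e-w\|^2 .$$

This is negative definite, since $2\zeta\gamma P-P^2=(\underline p+\bar p)P-P^2\succeq\underline p\,\bar pI\succ\gamma^2\kappa^2I$.

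Fix a large $\mu$. By the Schur complement, taking $W$ to be a large multiple of $I$ makes the full form, with $\delta$ free, negative definite at $\alpha=h=0$. By continuity and compactness, it remains so for small $\alpha,h>0$. ∎

## 5. Worst-case examples

**Theorem 3.** *Let $n\ge4$, $T>0$ and $0<\varrho<2\sqrt{n-3}$. There exist a system (1), with $\theta=0$, $D_i=I$ and $C=0$, and a certified $\kappa$ with the following property. For every $\sigma\in\Sigma_T$, there is $f\in\mathcal F(\kappa/\varrho)$ for which some solution does not tend to zero.*

Rescaling time multiplies $A_i,\zeta,\Pi,f_i$ and the bound in Proposition 1 by a common factor. We may therefore choose $T$ freely.

The system has $m=n-3$ storage cells. Once per cycle, their contents are added to a scalar "level", with signs chosen by the switching signal. Inequality (3) averages over the signs and sees the Euclidean norm of the contents. A nonlinearity tailored to a fixed signal can match the signs and gain a factor $\sqrt m$. The other three states hold the level and penalise departures from the cyclic order, so that the mode serves as a clock for the nonlinearity.

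### 5.1 The system

Let $d$ be a sufficiently large integer, and set

$$T=d^{-5},\quad\Lambda=d^4,\quad N=d^7,\quad\beta=d^{-4},\quad B=256d^5,\quad r=\mathrm e^{-T},\quad\nu=T^{-1}\log(1/\beta).$$

The modes are the pairs $(k,s)$ of a *position* $k\in\mathbb Z_N$ and a *sign* $s=\pm1$. The *phase* of $k$ is its residue modulo $\Lambda$, taken in $[\Lambda]$. If the phase is $\Lambda-2d^3+j$ with $j\in[m]$, we say that $k$ *reads cell $j$* and put $o_k=\mathbf e_j\in\mathbb R^m$. Otherwise, $o_k=0$.

Let $\operatorname{dist}(k)$ be the cyclic distance from $k$ to the nearest reading position, and define

$$c_k=\min\Big\{1,\frac\beta2+\frac{\operatorname{dist}(k)}{d^3}\Big\},\qquad u_k=c_k\Big(1,\cos\frac{2\pi k}N,\sin\frac{2\pi k}N\Big)^\top .$$

Thus $c_k=\beta/2$ at reading positions, while $c_k=1$ at the phases in $[1,\Lambda-3d^3]\cup[\Lambda-2,\Lambda]$.

Choose $v_k\in\mathbb R^3$ with

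$$v_k^\top u_k=1,\qquad v_k^\top u_{k-1}=r,\qquad v_k^\top u_j\ge B\quad(j\ne k-1,k).\tag{12}$$

This is possible because $u_{k-1}$ and $u_k$ generate a facet of $\mathcal K=\operatorname{cone}\{u_j\}$. Indeed, some functional vanishes on these two vectors and is positive on all other $u_j$. Add a large multiple of it to any solution of the two equations.

Put $E_k=I-u_kv_k^\top$. Given $a>0$, mode $(k,s)$ acts on $(\xi,\eta)\in\mathbb R^3\times\mathbb R^m$ by

$$\dot\xi=-aE_k\xi+s\nu\,u_ko_k^\top\eta,\qquad\dot\eta=-\nu\,o_ko_k^\top\eta+w,\tag{13}$$

where $w=0$ in the nominal system. The *level* at position $k$ is $\tau=v_k^\top\xi$. While the position is constant,

$$\dot\tau=s\nu\,o_k^\top\eta,\qquad\tfrac{\mathrm d}{\mathrm dt}E_k\xi=-aE_k\xi.\tag{14}$$

### 5.2 The Lyapunov-Metzler inequalities

**Lemma 2.** *For all large $a$, the nominal system (13) satisfies (3) with $C=0$ and $\zeta=1-3/\sqrt d$, and the matrices (2) satisfy*

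$$\xi_1^2\le(1+d^{-1/2})\,P_{k,s}(t)[\xi,\eta],\qquad P_{k,s}(t)[0,\eta]\le\mathrm e^{4/d}\|\eta\|^2 .\tag{15}$$

**Proof.** Let $R_k[\xi]=\sqrt d\,(E_k\xi)_1^2+\epsilon\|E_k\xi\|^2$ with $\epsilon>0$. This form is positive semidefinite, with kernel $\mathbb Ru_k$. Since

$$|(E_{k+1}u_k)_1|=|c_k-rc_{k+1}|\le2d^{-3},$$

we can fix $\epsilon$ so that $R_{k+1}[u_k]\le5T/\sqrt d$ for all $k$.

Let $\omega_{kj}=\mathrm e^{2Tl}$, where $l\in[\Lambda]$ is the least positive integer such that $k+l$ reads cell $j$. Then $1<\omega_{kj}\le\mathrm e^{2/d}$. For both signs, use the positive definite form

$$X_k[\xi,\eta]=(v_k^\top\xi)^2+\sum_j\omega_{kj}\eta_j^2+\mathrm e^{2aT}R_k[\xi].$$

Put $\beta_t=\mathrm e^{-\nu(T-t)}\in[\beta,1]$. Let $\beta_{t,j}=\beta_t$ if $k$ reads cell $j$, and $\beta_{t,j}=1$ otherwise. Solving (2) by means of (14) gives

$$\mathrm e^{-2\zeta(T-t)}P_{k,s}(t)[\xi,\eta]=\big(v_k^\top\xi+s(1-\beta_t)o_k^\top\eta\big)^2+\sum_j\omega_{kj}\beta_{t,j}^2\eta_j^2+\mathrm e^{2at}R_k[\xi].\tag{16}$$

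We claim that $\bar P_{k+1}:=\frac12\sum_sP_{k+1,s}(0)\prec X_k$ for large $a$. Averaging over $s$ removes the terms that couple $\xi$ and $\eta$, so the two blocks can be treated separately.

The $\eta$-blocks are diagonal. If $k+1$ does not read cell $j$, the coefficient of $\eta_j^2$ in $\mathrm e^{-2\zeta T}\bar P_{k+1}$ is $\omega_{k+1,j}=\mathrm e^{-2T}\omega_{kj}$. If it does, the coefficient is $(1-\beta)^2+\beta^2\omega_{k+1,j}\le1=\mathrm e^{-2T}\omega_{kj}$. Since $\zeta<1$, the claim holds for this block.

The $\xi$-block of $X_k-\bar P_{k+1}$ is $F_k+\mathrm e^{2aT}R_k$, where $F_k$ does not depend on $a$ and

$$F_k[u_k]=1-\mathrm e^{2\zeta T}\big(r^2+R_{k+1}[u_k]\big)\ge1-\mathrm e^{-6T/\sqrt d}\big(1+6T/\sqrt d\big)>0 .$$

By Finsler's lemma, a form that is positive definite on the kernel of $R\succeq0$ becomes positive definite when a large multiple of $R$ is added. This proves the claim.

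Let $\Pi$ have rate $\varpi/2$ from $(k,s)$ to each of $(k+1,\pm1)$, and no other off-diagonal entries. It is irreducible, and the sum in (3) equals $\varpi(\bar P_{k+1}-X_k)$. Hence (3) holds for large $\varpi$.

The second bound in (15) follows from (16) and $(1-\beta_t)^2+\omega_{kj}\beta_t^2\le\omega_{kj}$. For the first, write $\xi_1=c_kv_k^\top\xi+(E_k\xi)_1$. By the Cauchy-Schwarz inequality,

$$\xi_1^2\le(1+d^{-1/2})\big(c_k^2(v_k^\top\xi)^2+R_k[\xi]\big).$$

If $o_k=0$, this suffices because $c_k\le1$. If $k$ reads cell $j$, then $c_k=\beta/2$, so

$$c_k^2(v_k^\top\xi)^2\le\big(v_k^\top\xi+s(1-\beta_t)\eta_j\big)^2+\beta^2\eta_j^2,$$

and (16) again gives the bound. ∎

### 5.3 A destabilising nonlinearity for each signal

**Lemma 3.** *Let $a$ be so large that $\vartheta:=1-\mathrm e^{-aT}\ge\mathrm e^{-T/d}$. For each $\sigma\in\Sigma_T$, there are maps $g_k\colon\mathbb R\to\mathbb R^m$, with $g_k(0)=0$ and Lipschitz constant at most*

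$$\kappa_d=\frac{d+1}{d-1}\cdot\frac{d+3}{d-4}\cdot\frac{\mathrm e^{2/d}}{\sqrt m},$$

*such that (13) with $w=g_k(\xi_1)$ has a solution that does not tend to zero.*

**Proof.** A *visit* is a maximal time interval on which the position is constant. It lasts at least $T$, and the sign is constant during its first $T$ time units. If some visit is infinite, take all $g_k=0$ and the solution equal to the equilibrium $(u_k,0)$ on that visit.

Otherwise, number the visits $p=0,1,\dots$, with positions $k_p$. A transition $p\to p+1$ is a *step* if $k_{p+1}=k_p+1$, and a *jump* otherwise. A *lap* is a block of $\Lambda$ consecutive visits, with phases $1,\dots,\Lambda$, joined by steps. We first construct $w$ as a function of time, and then express it as $g_k(\xi_1)$.

*The input.* Start from $(u_{k_0},0)$. For each lap, let $k^*$ be the position reached by the first jump after that lap, if there is one. Avoiding $k^*$, select in the lap

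- $\Lambda-4d^3$ *loading* visits, with phases in $[2,\Lambda-3d^3]$;
- one *cleaning* visit, with phase $\Lambda-1$ or $\Lambda$.

Call these visits *active*. An active visit is entered by a step, and both it and its predecessor have $c_k=1$. On all other visits, set $w=0$.

Let $\tau_*$ be the level at the start of the lap. Let $s_j$ be the initial sign of the visit of the lap that reads cell $j$, and put

$$\eta^*=\frac{\mu\tau_*}{m}(s_1,\dots,s_m)^\top,\qquad\mu=\frac1d+\frac3{d^2}.$$

On each loading visit, take the constant $w$ whose integral is $\eta^*/(\Lambda-4d^3)$. On the cleaning visit, take the constant $w$ that brings $\eta$ to zero. Then $\eta=0$ outside laps, $\eta=\eta^*$ just before the readings of a lap, and $\|\eta\|\le\beta\|\eta^*\|$ after them. Since visits last at least $T$, on every active visit

$$\|w\|\le\frac{d+3}{d-4}\cdot\frac{|\tau_*|}{\sqrt m}.\tag{17}$$

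*Growth of the level.* Let $\tau_p$ and $\tau_p^+$ be the levels at the start and at the end of visit $p$, and measure time from its start. We show by induction that each visit starts with $\xi\in\mathcal K$ and $\tau_p>0$.

If the visit belongs to a lap and reads cell $j$, then

$$\tau(t)-\tau_p=\frac{\mu\tau_*}m\int_0^ts_j\,s(t')\,\nu\mathrm e^{-\nu t'}\mathrm dt' .$$

Since $s=s_j$ on $[0,T)$, this is always non-negative, and its final value is at least $(1-2\beta)\mu\tau_*/m$. In all other visits the level is constant.

By (14),

$$\xi(t)=\mathrm e^{-at}\xi(0)+\big(\tau(t)-\mathrm e^{-at}\tau_p\big)u_{k_p}.\tag{18}$$

So $\xi$ stays in $\mathcal K$, and $\xi-\vartheta\tau_p^+u_{k_p}\in\mathcal K$ at the end of the visit. Every $v_k$ is non-negative on $\mathcal K$. With $\chi=\vartheta r$, (12) therefore yields

$$\tau_{p+1}\ge\chi\tau_p^+\ \text{ after a step},\qquad\tau_{p+1}\ge\vartheta B\tau_p^+\ \text{ after a jump}.\tag{19}$$

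This completes the induction.

We have $\chi^\Lambda\ge\mathrm e^{-1/d-1/d^2}\ge1/2$. A lap, together with the transition that follows it, multiplies the level by at least

$$\chi^\Lambda\big(1+(1-2\beta)\mu\big)\ge\exp\Big(\frac3{2d^2}-O(d^{-3})\Big)\ge\mathrm e^{1/d^2}.$$

If there is no jump between visits $p\le p'$, all but at most $2\Lambda$ of the transitions between them can be grouped in this way. Hence

$$\tau_{p'}\ge\tfrac14\,\mathrm e^{J/d^2}\tau_p,\qquad J=\max\{0,(p'-p)/\Lambda-2\}.\tag{20}$$

If there are $J'$ jumps between them, (19) and (20) give

$$\tau_{p'}\ge\tfrac14(B/8)^{J'}\tau_p.\tag{21}$$

In particular, $\tau_p\ge1/4$ for all $p$, so the trajectory does not tend to zero.

*Separation of the visits.* Fix a position $k$ with $c_k=1$. For a visit $p$ to $k$, let $w_p$ be the constant input and let $I_p$ be the range of $\xi_1$. The level is constant during such a visit. Since $(u_j)_1\le1\le v_k^\top u_j/r$ for all $j$, we have $\sup I_p\le\tau_p/r\le2\tau_p$.

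If $p=0$, then $I_p=\{1\}$. If $p\ge1$, then (18) shows that $\xi_1$ is a convex combination of $\xi_1(0)\ge\vartheta c_{k_{p-1}}\tau_{p-1}$ and $\tau_p\ge\chi\tau_{p-1}$. Thus

$$\inf I_p\ge\chi c_{k_{p-1}}\tau_{p-1}\ge\beta\tau_{p-1}/4 .\tag{22}$$

For an active visit, the first inequality gives $\inf I_p\ge\chi^\Lambda\tau_*$. By (17), every visit to $k$ therefore satisfies

$$\|w_p\|\le\frac{d-1}{d+1}\,\kappa_d\,\inf I_p .\tag{23}$$

We claim that if $p<p'$ are visits to $k$ and at least one is active, then

$$\inf I_{p'}\ge d\,\sup I_p.\tag{24}$$

By (22), it suffices to show that $\tau_{p'-1}\ge8d^5\tau_p$. There are three cases.

1. A jump occurs between visits $p$ and $p'-1$. Then (21) gives $\tau_{p'-1}\ge B\tau_p/32=8d^5\tau_p$.
2. No jump occurs between visits $p$ and $p'$. Then $p'-p\ge N$, and (20) gives $\tau_{p'-1}\ge\frac14\mathrm e^{d-1}\tau_p\ge8d^5\tau_p$.
3. The only jump is $p'-1\to p'$. Then $p'$ is not active, because it is entered by a jump. Neither is $p$: if it belongs to a lap, then $k$ is the position $k^*$ of that lap. So this case does not occur.

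*The nonlinearity.* Define $g_k=w_p$ on $I_p$, and $g_k(0)=0$. By (24), ranges can overlap only if both inputs vanish, so the definition is consistent. For $y\in I_p$ and $y'\in I_{p'}$ as in (24), we have $y'\ge dy>0$, and (23) gives

$$\|w_p-w_{p'}\|\le\frac{d-1}{d+1}\,\kappa_d\,(y+y')\le\kappa_d\,(y'-y).$$

Pairs involving $0$ are covered by (23), and $g_k$ takes equal values on all remaining pairs. So $g_k$ is $\kappa_d$-Lipschitz on its domain.

By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Extend $g_k$ to $\mathbb R$ in this way. Positions with $c_k<1$ have no active visits, and for them we take $g_k=0$. The constructed trajectory then solves (13) with $w=g_k(\xi_1)$. ∎

### 5.4 Proof of Theorem 3

Fix $d$, and then fix $a$ so that Lemmas 2 and 3 apply. For $K>1$, let (1) be the system (13) in the coordinates

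$$x=(K\xi_1,\ \xi_2,\ \xi_3,\ \eta/K).$$

Relations (2) and (3) are preserved by congruence. Let $P^K$ denote the transform of a matrix $P=P_{k,s}(t)$. As $K\to\infty$, uniformly in $k$, $s$ and $t$,

$$K^{-2}P^K\to\operatorname{diag}(0,P_{\eta\eta}),\qquad K^{-2}(P^K)^{-1}\to(P^{-1})_{11}\,\mathbf e_1\mathbf e_1^\top .$$

By (15), $\|P_{\eta\eta}\|\le\mathrm e^{4/d}$ and $(P^{-1})_{11}\le1+d^{-1/2}$. For large $K$, Proposition 1 therefore applies with

$$\bar p=K^2\mathrm e^{5/d},\qquad\underline p=K^{-2}(1+2d^{-1/2})^{-1}.$$

The quantity $K^2\cdot2\zeta\sqrt{\underline p\,\bar p}/(\underline p+\bar p)$ tends to $2$ as $K\to\infty$ and then $d\to\infty$. On the other hand, $\varrho\kappa_d\to\varrho/\sqrt m<2$. Hence $\kappa=\varrho\kappa_d/K^2$ is certified for suitable $d$ and $K$. None of these choices depends on $\sigma$.

Given $\sigma\in\Sigma_T$, the nonlinearity of Lemma 3 becomes

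$$f_{k,s}(x)=\big(0,0,0,K^{-1}g_k(x_1/K)\big).$$

It vanishes at the origin, its Lipschitz constant is at most $\kappa_d/K^2=\kappa/\varrho$, and it admits a solution that does not tend to zero. ∎

Theorem 1 meets Objective 1. Together with Theorem 3, it also meets Objective 2.

**Corollary 1.** *For $n\ge4$, $\ 2\sqrt{n-3}\le\rho_n^*\le\sqrt n+\sqrt{n-1}$. In particular, $\rho_n^*=2\sqrt n+O(n^{-1/2})$.*

## 6. Concluding Discussion

Under the conditions of Katz et al. (2025), measurements are not needed for nominal stability, nor for the certified robustness to constant linear uncertainties. For Lipschitz nonlinearities, discarding them costs a factor of about $2\sqrt n$ in the worst case.

The closest earlier result is that of Fiacchini et al. (2016), who show that discrete-time Lyapunov-Metzler conditions imply periodic stabilisability. Signals that stabilise all initial states are also studied by Sun and Ge (2005), where the device of truncating and repeating a signal appears, and by Townsend and Seron (2025) for affine systems. These results concern exactly known modes. We are not aware of an earlier bound, in either direction, on the share of a certified Lipschitz constant that survives in open loop.

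Several ingredients have known origins. The law (5) and the proof of Lemma 1 are matrix versions of those of Russo et al. (2024) and Katz et al. (2025). The pairing $\operatorname{tr}(PS)$ is the usual duality between Lyapunov matrices and second moments of Markov jump systems (Costa et al., 2013). Equation (9) has the form of an ellipsoidal bound on reachable sets (Schweppe, 1973). Defining a Lipschitz function along the trajectory it is meant to destabilise is a method used by Xie and Guo (2000) to study the limits of feedback.

Our comparison is with the *certified* constant. It does not bound the margin of the best possible feedback law, which may be larger. The systems of Theorem 3 have $2d^7$ modes and widely separated scales, so they describe the worst case rather than a typical one. The worst-case loss for a fixed number of modes, and the exact value of $\rho_n^*$ within the interval of Corollary 1, remain open.
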